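# Reweighted Full Jacobian Splitting and the Sharp Factor $\sqrt{\log m}$ in the Iteration Complexity of $m$-block Separable Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full Jacobian splitting treats a convex program with $m$ linearly coupled blocks by solving proximal subproblems for all blocks in parallel. He, Ma and Yuan showed that the proximal parameter of the Jacobian augmented Lagrangian method must grow linearly with $m$. We ask how much dependence on $m$ is inherent in Jacobian splitting itself, when only the rounds of subproblems are counted. We assume that a ball containing each block of some solution is known, and we measure the error of the worst block relative to its radius. We propose a method whose coordination step is a convex quadratically constrained program with self-adjusting block weights. For feasibility problems, its error after $N$ iterations is at most $\sqrt{10\ln(2m)}/N$, for all block dimensions and coupling matrices. By comparison, Douglas–Rachford splitting with fixed weights can need order $\sqrt m$ iterations to reach constant accuracy. An objective with known bounds is minimized to accuracy $\delta$ per block at an extra factor $O(\log^2(2/\delta))$. We then prove that the factor $\sqrt{\log m}$ is necessary. For fixed $\kappa>0$, large $m$ and $m^\kappa\le N\le\exp(m^{1/3})$, every Jacobian method has error $\Omega(\sqrt{\log m}/N)$ on some equality-constrained instance with high-dimensional blocks. This includes randomized methods with arbitrary strongly convex proximal terms. If inequality coupling is allowed, the minimax error is of order $\sqrt{\min\{\log m,N\}}/N$ for all $N\le\exp(m^{1/3})$.

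**Keywords:** Convex programming, augmented Lagrangian method, Jacobian splitting, multiplicative weights, parallel computation, iteration complexity, lower bound

## 1 Introduction

Our subject is the multi-block model

$$\min\Big\{\theta(x)=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ x\in\mathcal C,\ x_i\in X_i,\ i=1,\dots,m\Big\},\qquad \mathcal C=\Big\{x\ \Big|\ \sum_{i=1}^mA_ix_i=b\Big\}. \tag{1.1}$$

Here $\theta_i:\Re^{n_i}\to\Re$ is convex and possibly nonsmooth, and $X_i\subseteq\Re^{n_i}$ is closed and convex. We also consider *inequality coupling*, where $\mathcal C=\{x\mid\sum_iA_ix_i\ge b\}$. We assume that a solution exists and denote the optimal value by $\theta^*$.

Let $\mathcal L_\beta$ be the augmented Lagrangian of (1.1) with penalty $\beta>0$. The full Jacobian splitting of the augmented Lagrangian method (ALM) is

$$\begin{cases}x_i^{k+1}=\arg\min\limits_{x_i\in X_i}\big\{\mathcal L_\beta(x_1^k,\dots,x_i,\dots,x_m^k,\lambda^k)+\frac{s\beta}{2}\|A_i(x_i-x_i^k)\|^2\big\},\quad i=1,\dots,m,\\[1mm] \lambda^{k+1}=\lambda^k-\gamma\beta\big(\sum_iA_ix_i^{k+1}-b\big).\end{cases}\tag{1.2}$$

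It may diverge for $s=0$ [6], and it converges for $\gamma=1$ and $s\ge m-1$ [8]; see also [3]. For $\gamma\in(0,2)$, He, Ma and Yuan [7] found the sharp condition $s>\frac{2+\gamma}{4}m-1$. Their motivation was that a large $s$ shortens the steps, and increasingly so as $m$ grows. Their theorem gives the best constant for (1.2) and shows that the growth with $m$ cannot be avoided within that scheme.

This leaves a more basic question. *If the blocks are accessed only through parallel proximal subproblems, how must the number of iterations grow with $m$?* We study it under the requirement that every block be accurate to $\varepsilon$ relative to its own radius. This criterion does not depend on how the constraints are written, and it bounds their residual in every norm (Section 5.1).

For this criterion, the best dimension-free bound of order $1/\varepsilon$ that we know is $O(\sqrt m/\varepsilon)$. It comes from Douglas–Rachford splitting with an exact projection onto $\mathcal C$ [11, 14], and that method does lose the factor $\sqrt m$ (Section 2.4). Other approaches give guarantees of different kinds:

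- Price-directive decomposition is analyzed in [5]. For packing and covering problems it is subject to lower bounds of order $\varepsilon^{-2}$ [9].
- The cutting-plane and interior-point method of [4] depends logarithmically on $1/\varepsilon$, but its number of oracle calls is nearly linear in $\sum_in_i$.
- A recent adaptive parallel method [12] has a bound for approximate stationarity that is quadratic in $m$.
- Sherman [13] obtained the rate $1/\varepsilon$, up to logarithms, for explicit bilinear problems over a box. His accuracy is a residual relative to the norm of the matrix.

The chain constructions of [15, 16] give lower bounds of order $1/\varepsilon$ for parallel proximal methods, with no growth in $m$.

We propose the following *reweighted Jacobian splitting* (RJS), stated for the normalization of Section 2.1. Its inputs are a number $N$ of iterations, an integer $J\ge0$ and a target level $\nu\ge0$. Put

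$$V=\min\{10\ln(2m),\,4N\},\qquad \beta_j=2^{1-j}N/V\quad(j=0,\dots,J). \tag{1.3}$$

Start from $x_i^0=0$, $z_{ij}^0=0$ and $w_i^0=1$. For $k=0,\dots,N-1$, first compute, in parallel for all $i$ and $j$,

$$y_{ij}^{k+1}=\arg\min_{y\in X_i}\Big\{\theta_i(y)+\frac{\beta_j}{2}\|y-x_i^k-z_{ij}^k\|^2\Big\},\qquad g_{ij}^{k+1}=\beta_j(x_i^k+z_{ij}^k-y_{ij}^{k+1}). \tag{1.4a}$$

Then coordinate the blocks by

$$(x^{k+1},v^{k+1})\in\arg\min\left\{\sum_iw_i^k\|x_i-x_i^k\|^2\ \left|\ \begin{array}{l}x\in\mathcal C,\quad \|x_i\|\le1,\quad 0\le v_i\le1,\quad \sum_iv_i\le\nu,\\ \theta_i(y_{ij}^{k+1})+(g_{ij}^{k+1})^T(x_i-y_{ij}^{k+1})\le v_i\quad\forall i,j\end{array}\right.\right\}, \tag{1.4b}$$

and update

$$z_{ij}^{k+1}=z_{ij}^k+x_i^{k+1}-y_{ij}^{k+1},\qquad w_i^{k+1}=w_i^k\Big(1+\frac18\|x_i^{k+1}-x_i^k\|^2\Big). \tag{1.4c}$$

Step (1.4a) is an ALM subproblem for the constraint $y=x_i$, with scaled multiplier $z_{ij}$. Step (1.4b) is an explicit convex program that makes no further use of $\theta_i$ or $X_i$. When $\theta\equiv0$ we take $J=\nu=0$, so each block performs one projection per iteration.

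We shall see that the error of block $i$ is at most a constant times $\sqrt V/N$, provided that its total movement

$$V_i=\sum_{k=0}^{N-1}\|x_i^{k+1}-x_i^k\|^2 \tag{1.5}$$

is at most $V$. Equal fixed weights only give $\sum_iV_i\le m$. The update (1.4c) makes a block harder to move after it has moved, and it gives $V_i=O(\log m)$ for every $i$. This leads to the iteration count

$$N\asymp\frac{\sqrt{\log m}}{\varepsilon}. \tag{1.6}$$

Our two main results are that (1.6) is attained and that, in the ranges stated in Theorem 4.1, no Jacobian method improves it. For a general objective, attaining it requires either logarithmic extra factors or several subproblems per block in each iteration.

Several ingredients come from earlier work. Projection onto a level set of a cutting-plane model is the idea of the level method [10]. Multiplicative reweighting of a quadratic form, in order to control a maximum norm, is used in [2] and in a different form in [13]. Lemma 3.3 is an estimate of the "gradual variation" type from online learning [1]. The lower bound starts from the chain with alternating links and a dead zone in [15, 16]. To our knowledge, the new elements are the use of a simultaneous movement bound for all blocks in a splitting method, and the construction that forces the factor $\sqrt{\log m}$.

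Section 2 fixes the setting. Section 3 analyzes RJS, and Section 4 proves the optimality of (1.6). Section 5 gives applications and remarks, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Normalization and accuracy

The following assumption is in force throughout.

**Assumption A.** Each $\theta_i$ is nonnegative on $X_i$, and (1.1) has a solution $x^*$ with $\|x_i^*\|\le1$ and $\theta_i(x_i^*)\le1$ for all $i$.

The condition on $x^*$ is obtained by a change of variables in each block, once an ellipsoid containing $x_i^*$ is known. If this ellipsoid is a ball in the norm $\|A_i\cdot\|$, the subproblems (1.4a) have the same form as those in (1.2). The conditions on $\theta_i$ are obtained by subtracting lower bounds and dividing by a common constant, which enters the iteration count only logarithmically. We assume neither a constraint qualification nor the existence of a Lagrange multiplier.

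A pair $(\hat x,y)$ is an *$(\varepsilon,\delta)$-solution* if

$$\hat x\in\mathcal C,\qquad y_i\in X_i\ \text{ and }\ \|\hat x_i-y_i\|\le\varepsilon\ \text{ for all } i,\qquad \theta(y)\le\theta^*+m\delta. \tag{2.1}$$

For $\hat x\in\mathcal C$ we write $\operatorname{err}(\hat x)=\max_i\operatorname{dist}(\hat x_i,X_i)$. Thus (2.1) implies $\operatorname{err}(\hat x)\le\varepsilon$.

### 2.2 Jacobian methods

A *Jacobian method of width $Q$* knows $\mathcal C$ and learns about $\theta_i$ and $X_i$ only through subproblems. At the beginning of each iteration it selects, for every block, at most $Q$ strongly convex functions $\varphi:\Re^{n_i}\to\Re$. For each of them it receives

$$y=\arg\min\{\theta_i(x_i)+\varphi(x_i)\mid x_i\in X_i\}\quad\text{and}\quad\theta_i(y).$$

Between iterations it may use all previous answers, randomization and unlimited computation. Its output includes a point $\hat x\in\mathcal C$.

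When the $A_i$ have full column rank, (1.2) accesses the blocks in this way with $Q=1$, however its parameters are adapted. RJS has width $J+1$. It can be run with width one by taking $J+1$ times as many iterations.

### 2.3 A basic lemma

We use two standard first-order optimality conditions.

**Lemma 2.1** *(i) The vectors in (1.4a) satisfy*

$$\theta_i(y_{ij}^{k+1})+(g_{ij}^{k+1})^T(x_i-y_{ij}^{k+1})\le\theta_i(x_i)\qquad\forall x_i\in X_i.$$

*(ii) Let $x^+$ be the projection of $x$ onto a closed convex set $P$ in the norm $\|x\|_w^2=\sum_iw_i\|x_i\|^2$, where all $w_i>0$. Then*

$$\|x^+-u\|_w^2+\|x^+-x\|_w^2\le\|x-u\|_w^2\qquad\forall u\in P.$$

### 2.4 Splitting with fixed weights

Let $\theta\equiv0$ and $X=X_1\times\dots\times X_m$. The Douglas–Rachford iteration is

$$u^{k+1}=u^k+\Pi_X(2\Pi_{\mathcal C}u^k-u^k)-\Pi_{\mathcal C}u^k,\qquad u^0=0.$$

It is nonexpansive and fixes $x^*$, so $\|u^N\|\le2\sqrt m$. The averages of the two projections differ by $u^N/N$. This gives the error bound $2\sqrt m/N$.

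The factor $\sqrt m$ does occur. Take scalar blocks, the constraints $x_i-x_{i+1}=0$, $X_1=\{1\}$, and $X_i=[-1,1]$ for $i>1$. The first step has length one and the step lengths do not increase, so $\|u^k\|\le k$. All coordinates of $\Pi_{\mathcal C}u^k$ are therefore at most $k/\sqrt m$, and

$$\operatorname{err}(\Pi_{\mathcal C}u^k)\ge1-k/\sqrt m.$$

The same estimate holds in any fixed norm $\|\cdot\|_w$ if the singleton is placed in a block of least weight. On this example, the scheme (1.2) started from zero has $x_i^k=0$ for all $i>k$, by induction. For $1\le k<m$ its iterate thus stays at blockwise distance at least $1/2$ from $\mathcal C$.

## 3 Convergence rate of the RJS (1.4)

### 3.1 Key theorem

We call a run of (1.4) *successful* if all the problems (1.4b) are feasible and $V_i\le V$ for every $i$. The method can check both conditions.

**Theorem 3.1** *Let Assumption A hold, with equality or inequality coupling, and let $\hat x=\frac1N\sum_{k=1}^Nx^k$.*

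*(i) If $\nu\ge\theta^*$, the run is successful.*

*(ii) After any successful run, $\hat x\in\mathcal C$, and one can form convex combinations $y_i\in X_i$ of the points $y_{ij}^k$ such that*

$$\max_i\|\hat x_i-y_i\|\le\frac{3\sqrt V}{N},\qquad\theta(y)\le\nu+m2^{-J}. \tag{3.1}$$

*(iii) If $\theta\equiv0$ and $J=\nu=0$, then*

$$\operatorname{err}(\hat x)\le\frac{\sqrt V}{N},\qquad\frac1m\sum_{i=1}^m\exp\Big(\frac{N^2\operatorname{dist}(\hat x_i,X_i)^2}{10}\Big)\le\frac54. \tag{3.2}$$

The second inequality in (3.2) shows that the mean squared error over the blocks is at most $5/(2N^2)$. So the control of the worst block costs no logarithm on average.

### 3.2 Some inequalities

The first lemma concerns the coordination step.

**Lemma 3.2** *If $\nu\ge\theta^*$, then every problem (1.4b) is feasible, and*

$$\sum_{i=1}^m\exp(V_i/10)\le\frac54m. \tag{3.3}$$

**Proof.** By Assumption A and Lemma 2.1(i), the point $x^*$ with $v_i=\theta_i(x_i^*)$ is feasible for each problem (1.4b). Set

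$$D_i^k=\|x_i^k-x_i^*\|^2,\qquad \Delta_i^k=\|x_i^{k+1}-x_i^k\|^2.$$

Both numbers lie in $[0,4]$, because all the points involved are in the unit ball. The $x$-components of the feasible points of (1.4b) form a compact convex set, and $x^{k+1}$ is the weighted projection of $x^k$ onto it. Lemma 2.1(ii) gives

$$\sum_iw_i^k(D_i^{k+1}+\Delta_i^k)\le\sum_iw_i^kD_i^k.$$

Define $\Phi^k=\sum_iw_i^k(D_i^k+4)$. Since $D_i^{k+1}+4\le8$, we obtain

$$\Phi^{k+1}=\sum_iw_i^k\Big(1+\frac{\Delta_i^k}{8}\Big)(D_i^{k+1}+4)\le\sum_iw_i^k(D_i^{k+1}+4+\Delta_i^k)\le\Phi^k.$$

Hence $4\sum_iw_i^N\le\Phi^N\le\Phi^0\le5m$. By concavity, $\ln(1+t)\ge\frac45t$ on $[0,\frac12]$. Therefore $w_i^N\ge\exp(V_i/10)$, and (3.3) follows. □

The next two lemmas concern a single block. Write $\bar y_{ij}=\frac1N\sum_{k=1}^Ny_{ij}^k\in X_i$ and $\bar v_i=\frac1N\sum_{k=1}^Nv_i^k$.

**Lemma 3.3** *If all the problems (1.4b) are feasible, then for all $i$ and $j$,*

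$$N^2\|\hat x_i-\bar y_{ij}\|^2\le V_i+2^jV\big(\bar v_i-\theta_i(\bar y_{ij})\big). \tag{3.4}$$

**Proof.** Fix $i$ and $j$ and omit them from the iterates. Let $e=x^{k+1}-y^{k+1}$ and $d=x^{k+1}-x^k$. By (1.4a) and (1.4c),

$$z^{k+1}-z^k=e,\qquad z^{k+1}=\frac1{\beta_j}g^{k+1}+d.$$

Consequently,

$$\begin{aligned}\|z^{k+1}\|^2-\|z^k\|^2&=2e^Tz^{k+1}-\|e\|^2\\&=\frac2{\beta_j}e^Tg^{k+1}+2e^Td-\|e\|^2\\&\le\frac2{\beta_j}\big(v^{k+1}-\theta_i(y^{k+1})\big)+\|d\|^2.\end{aligned}$$

The last step uses the cut in (1.4b) and $2e^Td\le\|e\|^2+\|d\|^2$. Sum over $k$ and use the convexity of $\theta_i$. Since $z^0=0$, $z^N=N(\hat x_i-\bar y_{ij})$ and $2N/\beta_j=2^jV$, we get (3.4). □

A large penalty $\beta_j$ keeps $\bar y_{ij}$ close to $\hat x_i$, while a small one controls its objective value. The next lemma obtains both properties without knowing which penalty suits the block.

**Lemma 3.4** *After a successful run, each block has a convex combination $y_i$ of at most two of the points $\bar y_{ij}$ such that*

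$$\|\hat x_i-y_i\|\le3\sqrt V/N,\qquad\theta_i(y_i)\le\bar v_i+2^{-J}.$$

**Proof.** Put $\rho_j=N\|\hat x_i-\bar y_{ij}\|/\sqrt V$. Since $V_i\le V$, (3.4) gives

$$\theta_i(\bar y_{ij})-\bar v_i\le2^{-j}(1-\rho_j^2). \tag{3.5}$$

The left-hand side is at least $-1$, so $\rho_0^2\le2$. If $\rho_J^2\le3$, then $y_i=\bar y_{iJ}$ has the required properties.

Otherwise there is an index $j<J$ with $\rho_j^2\le3<\rho_{j+1}^2$. Set

$$\alpha=\frac{2}{1+\rho_{j+1}^2}\in(0,1),\qquad y_i=(1-\alpha)\bar y_{ij}+\alpha\bar y_{i,j+1}.$$

By convexity and (3.5),

$$\theta_i(y_i)-\bar v_i\le2^{-j}\Big(1-\alpha+\frac\alpha2(1-\rho_{j+1}^2)\Big)=0.$$

Moreover, $N\|\hat x_i-y_i\|/\sqrt V\le\rho_j+\alpha\rho_{j+1}\le\sqrt3+1<3$. □

### 3.3 Proof of the convergence rate

**Proof of Theorem 3.1.** If $\nu\ge\theta^*$, then (3.3) gives $V_i\le10\ln(2m)$, and the ball constraints give $V_i\le4N$. This proves (i). Assertion (ii) follows from the convexity of $\mathcal C$, Lemma 3.4 and $\sum_i\bar v_i\le\nu$. In case (iii) we have $\bar v_i=0$, so (3.4) yields $N^2\operatorname{dist}(\hat x_i,X_i)^2\le V_i$. Now apply (i) and (3.3). □

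It remains to choose the level when $\theta^*$ is unknown.

**Theorem 3.5** *Let Assumption A hold, let $\varepsilon,\delta\in(0,1)$, and put*

$$N=\Big\lceil\frac{10\sqrt{\ln(2m)}}{\varepsilon}\Big\rceil,\qquad J=\lceil\log_2(2/\delta)\rceil.$$

*A deterministic Jacobian method finds an $(\varepsilon,\delta)$-solution within each of the following budgets:*

*(a) width one and $(J+1)(J+2)N$ iterations;*

*(b) width $(J+1)(2^J+1)$ and $N$ iterations;*

*(c) width one and $N$ iterations, if $\theta\equiv0$.*

**Proof.** Consider the levels $\nu_l=lm2^{-J}$ for $l=0,\dots,2^J$. The run at $l=2^J$ is successful because $\theta^*\le m$. Regard $l=-1$ as unsuccessful. Bisection finds a successful index $l$ with an unsuccessful predecessor in at most $J+2$ runs; this does not require success to be monotone in $l$. Alternatively, all levels can be run concurrently.

By Theorem 3.1(i) and $\theta^*\ge0$, we have $\nu_l\le\theta^*+m2^{-J}$. Since $3\sqrt{10}<10$ and $2\cdot2^{-J}\le\delta$, (3.1) gives (2.1). This proves (a) and (b). Part (c) is Theorem 3.1(iii). □

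## 4 Optimality of the formula (1.6)

One might suspect that the logarithm comes only from the exponential weights in Lemma 3.2. We now show that it belongs to the problem.

**Theorem 4.1** *There is an absolute constant $m_0$ with the following property. Let $m\ge m_0$, and let $N,Q\ge1$ satisfy $NQ\le\exp(m^{1/3})$. Define*

$$K=\begin{cases}\max\big\{1,\lfloor\frac12\log_2\min\{m,N\}\rfloor\big\}&\text{for equality coupling},\\[1mm] \min\big\{\lfloor\frac12\log_2m\rfloor,\,N\big\}&\text{for inequality coupling}.\end{cases}$$

*For every Jacobian method of width $Q$, there is an instance with $m$ blocks, $\theta\equiv0$ and Assumption A, on which the output after $N$ iterations satisfies*

$$\operatorname{err}(\hat x)\ge\frac{\sqrt K}{192\,N}$$

*with probability at least $1/2$. The block dimensions are polynomial in $m$, $N$ and $Q$.*

The instance hides a word, of which a method can learn one letter per iteration. The word is cut into $K$ stages. In a solution, each block stores at most one stage, and the word determines which one. The blocks that store no stage in the true solution turn out to register the errors of a false solution in all $K$ stages. This accumulation produces the factor $\sqrt K$.

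### 4.1 The instances

Set

$$M=\Big\lfloor\frac{m-1}{2}\Big\rfloor,\quad T=\Big\lceil\frac{N+1}{K}\Big\rceil,\quad L=KT,\quad B=2^{18}mN^4Q,\quad\eta=\frac1{32L\sqrt{2T}}.$$

Since $K\le N$, we have $N<L\le2N$. Write $[B]=\{1,\dots,B\}$. A *word* is a sequence $p=(p_0,\dots,p_L)$ with $p_0=1$ and $p_t\in[B]$. In this section $k\in[K]$ indexes the stages, and stage $k$ consists of the indices $(k-1)T<t\le kT$.

**Lemma 4.2** *Let $\sigma=M2^{-K}$. If $m_0$ is large enough, there are functions $f_{ik}:[B]\to\{0,1\}$, $i\in[M]$, $k\in[K]$, with the following property. For every word $p$, the set*

$$S(p)=\{i\mid f_{ik}(p_{kT})=0\text{ for all }k\}$$

*has at most $2\sigma$ elements, and*

$$\big|\{i\in S(p)\mid f_{ik}(c)=1\}\big|\ge\sigma/4\qquad\text{for all }k\in[K]\text{ and }c\ne p_{kT}. \tag{4.1}$$

**Proof.** Choose all the values $f_{ik}(c)$ by independent fair coin tosses. Then $|S(p)|$ is binomial with mean $\sigma$, and the count in (4.1) is binomial with mean $\sigma/2$. By the Chernoff bounds, each requirement fails with probability at most $e^{-\sigma/16}$.

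Only the letters $p_T,\dots,p_{KT}$ matter, so there are at most $B^K(KB+1)\le B^{K+2}$ requirements. It therefore suffices that $\sigma>16(K+2)\ln B$. This holds for large $m$, because $\sigma\ge M/\sqrt m$ whereas $(K+2)\ln B=O(m^{1/3}\log m)$. □

Fix such functions and put

$$\chi_{ik}(p)=f_{ik}(p_{kT})\prod_{1\le l<k}\big(1-f_{il}(p_{lT})\big).$$

For each $i$, at most one of these numbers is $1$, and the others are $0$.

Let $\{e_{t,c},e'_{t,c}\}$, with $t\in[L]$ and $c\in[B]$, be an orthonormal basis of $\Re^{2LB}$. Let $\{d_{i,k,c},d_c\}$ be an orthonormal basis of $\Re^{MKB+B}$. Define

$$\begin{aligned}\xi_i(p)&=\frac1{\sqrt{2T}}\sum_{k=1}^K\chi_{ik}(p)\sum_{t=(k-1)T+1}^{kT}\big(e_{t,p_{t-1}}+e'_{t,p_t}\big),\qquad i\in[M],\\ \xi_0(p)&=\frac1{\sqrt{2M}}\sum_{i=1}^M\sum_{k=1}^K\chi_{ik}(p)\,d_{i,k,p_{(k-1)T}}+\frac1{\sqrt2}\,d_{p_L}.\end{aligned}$$

All these vectors have norm at most one.

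The instance has a block $0$ and two blocks $(i,0)$ and $(i,1)$ for each $i\in[M]$. If $m$ is even, we add a block that is identically zero. Put

$$\xi(p)=\big(\xi_0(p),\ \xi_1(p),\xi_1(p),\ \dots,\ \xi_M(p),\xi_M(p)\big).$$

For equality coupling, $\mathcal C$ is the affine hull of the points $\xi(p')$ over all words $p'$. For inequality coupling, it is their convex hull. In either case the blocks $(i,0)$ and $(i,1)$ of a point $x\in\mathcal C$ agree, and we denote their common value by $x_i$. The set of block $0$ is $X_0=\operatorname{conv}\{\xi_0(p')\}$, again over all words.

So far nothing depends on the hidden word $p$. It enters through the set of block $(i,\pi)$, which is

$$X^\pi(p)=\big\{y\ \big|\ \|y\|\le1,\ \ (e_{t,p_{t-1}}-e'_{t,p_t})^Ty\le\eta\ \text{ for all }t\in[L]\text{ with }t\equiv\pi\ (\mathrm{mod}\ 2)\big\}.$$

We call the inequality with index $t$ *link $t$*. The left-hand side of every link vanishes at $\xi_i(p)$. Hence $\xi(p)$ is a solution, and Assumption A holds with $\theta\equiv0$.

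### 4.2 Two estimates

We first show that an accurate point must exhibit the last letter of the hidden word.

**Lemma 4.3** *If $x\in\mathcal C$ and $d_{p_L}^Tx_0\le1/6$, then in the instance with hidden word $p$,*

$$\operatorname{err}(x)\ge\frac{\sqrt K}{192N}.$$

**Proof.** Write $S=S(p)$ and $\varepsilon=\operatorname{err}(x)$. Define

$$u=\sum_{t=1}^L\big(e_{t,p_{t-1}}-e'_{t,p_t}\big),\qquad h=\frac{\sqrt{2M}}{|S|}\sum_{i\in S}\sum_{k=1}^Kd_{i,k,p_{(k-1)T}}+\frac{\sqrt2}{8}\,d_{p_L}.$$

By (4.1), $|S|\ge\sigma/4$. Thus

$$\|h\|^2=\frac{2MK}{|S|}+\frac1{32}\le9K2^K. \tag{4.2}$$

Take any word $p'$. Let $I_k=1$ if $p'_{kT}=p_{kT}$ and $I_k=0$ otherwise, so that $I_0=1$. The sum over each stage telescopes, and we get

$$\sqrt{2T}\,u^T\xi_i(p')=\sum_{k=1}^K\chi_{ik}(p')(I_{k-1}-I_k).$$

For $i\in S$, the equality $I_k=1$ implies $f_{ik}(p'_{kT})=0$. Hence $\chi_{ik}(p')I_k=0$ for such $i$. On the other hand,

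$$h^T\xi_0(p')=\frac1{|S|}\sum_{i\in S}\sum_{k=1}^K\chi_{ik}(p')I_{k-1}+\frac{I_K}8. \tag{4.3}$$

Comparing the last two displays, we see that the linear identity

$$h^Tx_0=\frac{\sqrt{2T}}{|S|}\sum_{i\in S}u^Tx_i+\frac{\sqrt2}8\,d_{p_L}^Tx_0 \tag{4.4}$$

holds at every $\xi(p')$. It therefore holds on $\mathcal C$.

We claim that (4.3) is always at least $1/8$. All its terms are nonnegative, so this is clear if $I_K=1$. Otherwise let $k$ be the first index with $I_k=0$. For $i\in S$ we then have $\chi_{ik}(p')I_{k-1}=f_{ik}(p'_{kT})$. By Lemma 4.2, the average of these values over $S$ is at least $(\sigma/4)/(2\sigma)=1/8$. This proves the claim, so $h^Ty\ge1/8$ for all $y\in X_0$. With (4.2) we obtain

$$h^Tx_0\ge\frac18-3\sqrt K\,2^{K/2}\operatorname{dist}(x_0,X_0). \tag{4.5}$$

Next, split $u=u^0+u^1$ according to the parity of $t$. Then $\|u^0\|+\|u^1\|\le2\sqrt L$. The point $x_i$ is within $\varepsilon$ of both $X^0(p)$ and $X^1(p)$, so

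$$u^Tx_i\le L\eta+2\sqrt L\,\varepsilon.$$

Substituting this into (4.4) gives

$$h^Tx_0\le\frac1{32}+2\sqrt2\,T\sqrt K\,\varepsilon+\frac{\sqrt2}{48}\le\frac1{16}+3T\sqrt K\,\varepsilon.$$

Together with (4.5), this yields

$$T\varepsilon+2^{K/2}\operatorname{dist}(x_0,X_0)\ge\frac1{48\sqrt K}. \tag{4.6}$$

Recall that $T\le2N/K$. For inequality coupling, $x_0\in X_0$ and the second term vanishes. For equality coupling, $\operatorname{dist}(x_0,X_0)\le\varepsilon$ and $K2^{K/2}\le2N$, because either $K=1$ or $4^K\le N$. In both cases the left-hand side of (4.6) is at most $4N\varepsilon/K$, and the assertion follows. □

We next show that $N$ iterations do not reveal the last letter.

**Lemma 4.4** *Let $p_1,\dots,p_L$ be independent and uniform on $[B]$. For any Jacobian method of width $Q$, the output after $N$ iterations satisfies*

$$\Pr\big(\|\hat x_0\|\le2\ \text{ and }\ d_{p_L}^T\hat x_0>1/6\big)\le1/2.$$

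**Proof.** Condition on the internal randomness of the method. Consider an auxiliary run in which the subproblems of iteration $r=1,\dots,N$ are solved with all links $t>r$ omitted. By induction, the functions $\varphi$ selected in iteration $r$ depend only on $p_1,\dots,p_{r-1}$. The auxiliary output depends only on $p_1,\dots,p_N$.

Let $y$ be an auxiliary answer of block $(i,\pi)$ in iteration $r$, and suppose that some link of this block is omitted. The first omitted link has an index $t'\in\{r+1,r+2\}$. The retained links have indices at most $t'-2$, and $t'-2\ge r-1$. Hence $y$ depends only on $p_1,\dots,p_{t'-2}$. The omitted links involve only the letters $p_{t'-1},p_{t'},\dots$, which are uniform and independent of $y$.

A link can be violated only if one of its two coordinates of $y$ exceeds $\eta/2$ in absolute value. Since $\|y\|\le1$, there are at most $4/\eta^2\le2^{16}N^3$ such coordinates. Each of them is selected by an omitted link with probability at most $1/B$. There are at most $mNQ$ answers, so the probability that any of them violates an omitted link is at most

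$$2^{16}mN^4Q/B=1/4.$$

If no violation occurs, every auxiliary answer lies in the true set. It is then the unique solution of the true subproblem, and the two runs coincide by induction.

Finally, the auxiliary output is independent of $p_L$, because $L>N$. A vector of norm at most $2$ has at most $144$ coordinates larger than $1/6$. So the event in the lemma has probability at most $144/B\le1/4$ for the auxiliary output. Adding the two probabilities completes the proof. □

### 4.3 Proof of optimality

**Proof of Theorem 4.1.** By Lemma 4.4 and averaging, there is a fixed word $p$ for which, with probability at least $1/2$, either $\|\hat x_0\|>2$ or $d_{p_L}^T\hat x_0\le1/6$. In the first case $\operatorname{err}(\hat x)>1$, since $X_0$ lies in the unit ball. In the second case Lemma 4.3 applies. □

Let $E(m,N)$ be the infimum of all $\varepsilon$ for which some Jacobian method of width one attains $\operatorname{err}(\hat x)\le\varepsilon$ in $N$ iterations, with probability at least $2/3$, on every instance with $m$ blocks, $\theta\equiv0$ and Assumption A. The block dimensions are unrestricted.

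**Corollary 4.5** *Fix $\kappa>0$, let $m$ be sufficiently large, and let $N\le\exp(m^{1/3})$.*

*(i) For inequality coupling, $E(m,N)=\Theta\big(\sqrt{\min\{\log m,N\}}/N\big)$.*

*(ii) For equality coupling and $N\ge m^\kappa$, $E(m,N)=\Theta\big(\sqrt{\log m}/N\big)$.*

*(iii) Let $\varepsilon=\delta=m^{-\kappa}$, and allow the width in Theorem 3.5(b). For general objectives under Assumption A and either type of coupling, the optimal worst-case number of iterations for finding an $(\varepsilon,\delta)$-solution with probability $2/3$ is $\Theta(\sqrt{\log m}/\varepsilon)$.*

*The constants are absolute in (i) and depend only on $\kappa$ in (ii) and (iii).*

**Proof.** Assertions (i) and (ii) combine Theorems 3.1(iii) and 4.1. The upper bound in (iii) is Theorem 3.5(b). For the lower bound, apply Theorem 4.1 with $N=\lfloor c\sqrt{\log m}/\varepsilon\rfloor$. For large $m$, we have $N\ge m^\kappa$ and $NQ$ is polynomial in $m$. The resulting error exceeds $\varepsilon$ if $c=c(\kappa)$ is small enough. □

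## 5 Applications and remarks

### 5.1 Residuals

For equality coupling, an $(\varepsilon,\delta)$-solution satisfies $\sum_iA_iy_i-b=\sum_iA_i(y_i-\hat x_i)$. Therefore

$$\Big|\lambda^T\Big(\sum_iA_iy_i-b\Big)\Big|\le\varepsilon\sum_i\|A_i^T\lambda\|\qquad\text{for all }\lambda. \tag{5.1}$$

Taking the supremum over a dual unit ball bounds the residual in any prescribed norm. Thus a single output serves every scaling of the constraints. If a Lagrange multiplier $\lambda^*$ exists, (5.1) also gives

$$-\varepsilon\sum_i\|A_i^T\lambda^*\|\le\theta(y)-\theta^*\le m\delta.$$

The method uses no information about $\lambda^*$.

### 5.2 Linear convergence under an error bound

**Corollary 5.1** *Let Assumption A hold with $\theta\equiv0$. Suppose there is $H\ge1$ such that every $x\in\mathcal C$ has a solution $x'$ with $\max_i\|x_i-x_i'\|\le H\operatorname{err}(x)$. Restart RJS every $\lceil2H\sqrt{10\ln(2m)}\rceil$ iterations, centering the balls at the last output and halving their radius. After $r$ runs, the output is within $2^{-r}$ of a solution in every block.*

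**Proof.** Suppose that some solution is within $R$ of the current center in every block. After translation and scaling, Theorem 3.1(iii) gives $\operatorname{err}(\hat x)\le R/(2H)$. Hence some solution is within $R/2$ of $\hat x$ in every block, and the claim follows by induction. □

### 5.3 Remarks

Our results count rounds of block subproblems, not arithmetic operations. The coordination step (1.4b) is more expensive than the multiplier update in (1.2). RJS is therefore intended for models in which access to the blocks dominates the cost. The lower bound holds however expensive the coordination is.

The hard instances have high-dimensional blocks, and we make no optimality claim for a fixed block dimension. Their inequality version may need exponentially many constraints, while the equality version needs only polynomially many. For equality coupling and $N=m^{o(1)}$, our bounds leave a gap between $\sqrt{\log N}/N$ and $\sqrt{\min\{\log m,N\}}/N$. The range $NQ>\exp(m^{1/3})$ is not covered by Theorem 4.1.

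## 6 Conclusions

The polynomial dependence on the number of blocks in classical Jacobian schemes is not forced by solving the subproblems in parallel. With known block radii, a reweighted coordination step reduces the error of every block to $O(\sqrt{\log m}/N)$, independently of the dimensions and the coupling matrices. An objective with known bounds adds only logarithmic factors in its accuracy. In the ranges of Corollary 4.5, no choice of proximal terms, step sizes or coordination rule improves this order. It remains open whether the same rate can be reached when the coordination step is restricted to weighted least-squares problems.

## References

[1] C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin and S. Zhu, Online optimization with gradual variations, in Proc. COLT, 2012.

[2] P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman and S.-H. Teng, Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs, in Proc. STOC, 2011.

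[3] W. Deng, M.-J. Lai, Z. Peng and W. Yin, Parallel multi-block ADMM with $o(1/k)$ convergence, J. Sci. Comput., 71 (2017), pp. 712–736.

[4] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan and G. Ye, Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity, arXiv:2208.03811, 2022.

[5] M. D. Grigoriadis and L. G. Khachiyan, Coordination complexity of parallel price-directive decomposition, Math. Oper. Res., 21 (1996), pp. 321–340.

[6] B. S. He, L. S. Hou and X. M. Yuan, On full Jacobian decomposition of the augmented Lagrangian method for separable convex programming, SIAM J. Optim., 25 (2015), pp. 2274–2312.

[7] B. S. He, F. Ma and X. M. Yuan, Positive-indefinite proximal augmented Lagrangian method and its application to full Jacobian splitting for multi-block separable convex minimization problems, manuscript, September 2016.

[8] B. S. He, H. K. Xu and X. M. Yuan, On the proximal Jacobian decomposition of ALM for multiple-block separable convex minimization problems and its relationship to ADMM, J. Sci. Comput., 66 (2016), pp. 1204–1217.

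[9] P. Klein and N. E. Young, On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms, SIAM J. Comput., 44 (2015), pp. 1154–1172.

[10] C. Lemaréchal, A. Nemirovskii and Yu. Nesterov, New variants of bundle methods, Math. Program., 69 (1995), pp. 111–147.

[11] P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM J. Numer. Anal., 16 (1979), pp. 964–979.

[12] L. F. Maia, R. D. C. Monteiro and G. N. Silva, A parallel adaptive proximal ADMM for linearly constrained separable composite optimization problems, arXiv:2611.00570, 2026.

[13] J. Sherman, Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow, in Proc. STOC, 2017.

[14] J. E. Spingarn, Applications of the method of partial inverses to convex programming: decomposition, Math. Program., 32 (1985), pp. 199–223.

[15] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, arXiv:1605.08003, 2016.

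[16] B. Woodworth, J. Wang, A. Smith, B. McMahan and N. Srebro, Graph oracle models, lower bounds, and gaps for parallel stochastic optimization, arXiv:1805.10222, 2018.
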